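# Exponentially Fewer Evaluations by Gaussian Process Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

The BaMSOO algorithm of Wang, Shakibi, Jin and de Freitas avoids optimizing an acquisition function. A model-free search proposes points, and a Gaussian process (GP) decides which of them to evaluate. We determine how much such screening can save. For squared exponential priors, **every** linearly convergent comparison-based search can be run for $N$ steps, with exactly its original trajectory, using $O(\log N)$ function evaluations. For mesh-based and randomized searches whose steps are comparable to their distance from the optimum, the cost is $O((D^2/\log D)\log N)$ in dimension $D$, also under Matérn priors with $\nu>2$. We deduce that BaMSOO itself converges geometrically in the number of evaluations at interior maximizers. A lazy variant reaches global loss $\varepsilon$ with $O((D^2/\log D)\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. A lower bound shows that these orders are optimal, including their dependence on $D$.

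## 1 Introduction

Let $f$ be a deterministic function on $\mathcal X=[0,1]^D$ whose values are exact but costly. We want a point of small loss
$$r(x)=f^*-f(x),\qquad f^*=\max_{\mathcal X}f,$$
after a small number $t$ of evaluations.

Bayesian optimization (BO) places a GP prior on $f$ and chooses each point by maximizing an acquisition function, which is itself a hard global problem. Wang et al. (2014) gave the GP a more modest role. Their algorithm, BaMSOO, takes proposals from the tree search SOO (Munos, 2011) and skips those whose upper confidence bound falls below the best value seen. It performed well in experiments. Its guarantee, however, is polynomial and counts node expansions, so the skipped evaluations earn no credit. Wang et al. pointed out this gap and asked for a practical GP method with a geometric rate.

The rates we know of for related methods fall short of geometric. The lattice method of de Freitas et al. (2012) has loss $\exp(-ct/(\log t)^{D/4})$. SOO attains $\exp(-c\sqrt t)$, and SequOOL attains $\exp(-ct/\log t)$ (Bartlett et al., 2019). The exponential bound for IMGPO (Kawaguchi et al., 2015) contains a run-dependent quantity and gives $\exp(-c\sqrt t)$ in the worst case. Tran-The et al. (2021) obtain $t^{-c\sqrt t}$ for Matérn smoothness above $4+D/2$.

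Screening is also common in evolutionary computation (Emmerich et al., 2006; Kern et al., 2006), and the principle of querying only when uncertain goes back to selective sampling (Cohn et al., 1994). Specially designed model-based methods can converge superlinearly (Auger et al., 2005), and the efficiency $(\log D)/D^2$ is familiar from local Newton-type methods (Brent, 1973). We are not aware of a result that gives such savings to an arbitrary search while preserving its trajectory.

This paper proves one. A confidence test at the proposed points reduces the cost of $N$ steps to $O(\log N)$ evaluations. Linear convergence per step thus becomes doubly exponential convergence per evaluation. The same analysis answers the question of Wang et al. with their own algorithm. Finally, we show that optimizing an acquisition function, even exactly, cannot improve the leading term of the cost by more than a constant factor.

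## 2 GP confidence bounds

Let $f\sim\mathrm{GP}(0,\kappa)$, let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and put $\Phi(x)=\kappa(x,\cdot)$. After $t$ adaptive evaluations the posterior is Gaussian, with mean $\mu_t$ and standard deviation $\sigma_t$. The posterior standard deviation of $\sum_i a_if(x_i)$ is the distance in $\mathcal H$ from $\sum_i a_i\Phi(x_i)$ to the span of $\Phi$ at the evaluated points.

Fix $\eta\in(0,1)$. As in Srinivas et al. (2010) and Wang et al. (2014), set
$$B_N=\sqrt{2\log(\pi^2N^2/6\eta)}.$$
Consider any adaptively chosen sequence of linear combinations of function values. A standard normal variable satisfies $\mathbb P(|Z|>u)\le e^{-u^2/2}$. Hence, with probability at least $1-\eta$, the $N$th combination lies within $B_N$ posterior standard deviations of its posterior mean for every $N$. We call this the *confidence event*.

We also use a width that does not grow with the number of rejected proposals:
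$$w_t(x)=b\,\sigma_t(x)\sqrt{\log\frac{2t}{\eta\,\sigma_t(x)}}.\tag{1}$$
It is zero where $\sigma_t=0$. The constant $b=b(\kappa,D)$ comes from Lemma 4.

## 3 Comparison-based and optimistic search

A *search* is any measurable, possibly randomized, rule of the following form. At step $N$ it uses its random seed and the previous answers to choose distinct points $x_N,y_N\in\mathcal X$ and a threshold $c_N\in\mathbb R$. It is then told whether
$$\Delta_N:=f(x_N)-f(y_N)>c_N.$$
Pattern search, Nelder–Mead, evolution strategies, simulated annealing and SOO all have this form.

A run *converges linearly with rate $a>0$* if, for some $x_\infty$, both $x_N$ and $y_N$ lie within $e^{-aN}$ of $x_\infty$ for all large $N$. For results of this kind see Dolan et al. (2003) and Auger and Hansen (2016).

We call a run *regular* if its step size tracks its distance from a local maximizer. Precisely, $c_N=0$, and there are an interior point $x_\infty$ and numbers $\delta_N$ such that:

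- $\nabla f(x_\infty)=0$ and $\nabla^2f(x_\infty)$ is negative definite;
- $\log(1/\delta_N)=\Theta(N)$, and $x_N,y_N$ lie within $\delta_Ne^{o(N)}$ of $x_\infty$;
- one of the following two conditions holds.

**Mesh.** Each $\delta_N$ is a power of two and $x_N,y_N\in\delta_N\mathbb Z^D$.

**Random.** The search draws points one after another with fresh randomness. The $k$th has conditional density at most $\ell_k^{-D}$, where $\ell_k$ depends on the past. The points $x_N,y_N$ are among the first $e^{o(N)}$ drawn, and $\delta_N=\ell_k$ for whichever was drawn later.

The first condition describes compass search with step halving. The second describes evolution strategies with well-adapted step sizes.

SOO works on a tree of cells. We halve the coordinates in cyclic order, so a cell of depth $h$ has diameter of order
$$s_h=2^{-h/D}.$$
Each node has a representative point, with which we identify it. A *sweep* runs down the depths and expands the best leaf at each, provided that it beats the leaves already expanded in that sweep. The depth is limited to $h_{\max}(n)=n^\beta$, where $n$ counts expansions.

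## 4 Screening and lazy BaMSOO

Algorithm 1 applies to any search. It consults the posterior only at the two proposed points.

**Algorithm 1: Screened search.** For $N=1,2,\dots$:

1. Receive $(x_N,y_N,c_N)$ from the search.
2. Compute the posterior mean $\bar\Delta_N$ and standard deviation $S_N$ of $\Delta_N$.
3. If $|\bar\Delta_N-c_N|>B_NS_N$, answer according to the sign of $\bar\Delta_N-c_N$.
4. Otherwise evaluate $f(x_N)$ and $f(y_N)$, update the posterior, and answer exactly.

Algorithm 2 covers BaMSOO and its lazy variant. Every node stores a number $g$, which is either its value or a lower confidence bound.

**Algorithm 2: Screened SOO.** Evaluate the root, set $g(\text{root})$ and $f^+$ to its value, and set $n=1$. Repeat the following sweep.

1. Set $v_{\max}=-\infty$ and $H=\lfloor n^\beta\rfloor$.
2. For $h=0,\dots,\min\{H,\text{depth of the tree}\}$, take a leaf $x$ of depth $h$ with the largest $g$. If there is one and $g(x)>v_{\max}$:
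   - For each child $y$, set $g(y)=f(y)$ if $y$ passes the test below, and $g(y)=\mu_t(y)-w$ otherwise. Then set $f^+=\max\{f^+,g(y)\}$.
   - Add the children to the tree, set $v_{\max}=g(x)$, and increase $n$ by one.

If a sweep finds no leaf within the depth limit, we increase $n$ by one. The algorithm recommends a node with $g=f^+$.

**BaMSOO** represents cells by their centers. It uses $w=B_N\sigma_t(y)$ at the $N$th node, and its test is $\mu_t(y)+w\ge f^+$.

**Lazy BaMSOO** uses $w=w_t(y)$. At a node $y$ of depth $h$, its test is
$$\mu_t(y)+w\ge f^+\quad\text{and}\quad w>s_h^2 .$$
It therefore also skips promising points whose values are already known accurately enough. To handle boundary maximizers, it replaces a coordinate of the center by $0$ or $1$ whenever the corresponding side of the cell contains exactly one of these endpoints.

## 5 Analysis

We state the results and outline the arguments here. The proofs are in the Appendix.

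**Assumption 1.** The objective is a sample from $\mathrm{GP}(0,\kappa)$. The kernel has unit variance and known length scales, and it is either Matérn with $\nu>2$ or squared exponential ($\nu=\infty$).

Additive $O(1)$ terms below may depend on the run. Let $t_N$ be the number of evaluations made in the first $N$ steps. Our main result places no condition on the limit point, the step sizes or the closeness of the values compared.

**Theorem 1.** *Let $\kappa$ be squared exponential and consider any search. With probability at least $1-\eta$, Algorithm 1 reproduces the entire unscreened run and, if that run converges linearly with rate $a$,*
$$t_N\le C(a,D)\log N+O(1).$$

For regular runs, the constant depends on neither the search nor its rate. With $W_0$ denoting Lambert's function, define
$$q=\binom{D+2}{2},\qquad \omega=\min\{1,\nu-2\},\qquad \Gamma=\frac{q}{W_0(\omega(D+1)/2)}.$$
For fixed $\nu$, we have $\Gamma\sim D^2/(2\log D)$ as $D\to\infty$. Since $W_0(x)\ge\frac12\log(1+x)$, the constant $\Gamma$ is at most an absolute multiple of $D^2/\log(D+1)$ whenever $\nu\ge5/2$.

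**Theorem 2.** *Under Assumption 1, with probability at least $1-\eta$, Algorithm 1 reproduces the unscreened run and, if that run is regular,*
$$t_N\le2\Gamma\log N+O(1).$$

The next result concerns the global maximizer $x^*$, which is almost surely unique.

**Theorem 3.** *Let Assumption 1 hold and let $0<\beta<1/2$. Each statement holds with probability at least $1-\eta$.*

*(a) If $x^*$ is interior, the loss of BaMSOO after $t$ evaluations is at most $Ce^{-ct}$, where $C,c>0$ do not depend on $t$.*

*(b) Wherever $x^*$ lies, lazy BaMSOO reaches loss $\varepsilon$ after $O(\log^{1/\beta}(1/\varepsilon))$ expansions and at most $(\Gamma+o(1))\log\log(1/\varepsilon)$ evaluations, as $\varepsilon\to0$.*

No way of choosing the evaluations does substantially better. Put
$$\Gamma_0=\frac{D^2}{40\log(D+1)}.$$

**Theorem 4.** *Under Assumption 1, consider any adaptive, possibly randomized, algorithm that recommends $\hat x_t$ after $t$ exact evaluations. Almost surely on the event that $x^*$ is interior, there is a finite $C$ such that*
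$$\|\hat x_t-x^*\|\ge\exp(-Ce^{t/\Gamma_0})\quad\text{for all }t.$$
*On this event, loss $\varepsilon$ requires $\Gamma_0\log\log(1/\varepsilon)-O(1)$ evaluations. Reproducing $N$ steps of a run that converges linearly to $x^*$ requires $\Gamma_0\log N-O(1)$ evaluations.*

Theorem 1 rests on two observations. A search has learned fewer than $N$ bits before step $N$, so it cannot produce a tie more precise than about $4^{-N}$. Near $x_\infty$, a Taylor polynomial of fixed degree already has this precision. A volume estimate then shows that the steps at which the posterior is too uncertain must thin out geometrically.

For Theorem 3 we must also control the lower bounds stored at rejected nodes. Wang et al. did this by bounding $\sigma_t$ by the distance to the nearest sample, which caused their polynomial rate. We use the rejection itself. If the confidence interval has some slack, a point can be rejected only when its width is at most a constant times its loss.

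Theorem 4 perturbs $f$ by polynomials that vanish at the previous queries, as Brent et al. (1973) did for root finding in one dimension. The factor $D^2$ appears because, during $D^2/10$ further queries, enough quadratic perturbations remain invisible to move $x^*$ in $D/5$ directions.

## 6 Discussion

Used only as a filter, a GP reduces the cost of a convergent search exponentially. For $\nu\ge5/2$ and interior maximizers, screened regular searches and lazy BaMSOO match the best possible leading term up to an absolute factor.

The results are asymptotic, and the lower-order terms may be very large in high dimension. We assume exact arithmetic and a correctly specified prior, and we report no experiments. Theorem 1 is proved only for the squared exponential kernel, and Theorem 3 does not cover the common choice $\beta=1/2$. The ratio $\Gamma/\Gamma_0$ tends to $20$, so the best constant remains undetermined.

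## A Proofs

Constants $c,C$ may change from line to line. We use three standard facts about the kernels in Assumption 1.

**(F1)** Samples have Hölder continuous second derivatives on $\mathcal X$, and $\nabla f(x)$ is a nondegenerate Gaussian vector. The maps $\Phi$ and $\nabla\Phi$ are Lipschitz, and $\|\Phi(x)-\Phi(y)\|\ge c\|x-y\|$ on $\mathcal X$. Also $\|h\|_{C^2(\mathcal X)}\le C\|h\|_{\mathcal H}$.

**(F2)** For non-integer $p\in(2,\nu)$, uniformly in $x_0$,
$$\Phi(x_0+\xi)=\sum_{|\alpha|<p}\frac{\xi^\alpha}{\alpha!}\partial^\alpha\Phi(x_0)+O(\|\xi\|^p).$$
The expansion may be differentiated once, with remainder $O(\|\xi\|^{p-1})$. Indeed, the spectral measure has a finite moment of order $2p$, and $|e^{iu}-\sum_{k<p}(iu)^k/k!|\le2|u|^p$.

**(F3)** There is a positive Gaussian function $\psi$ such that
$$\|P\psi\|_{\mathcal H}\le(Cd)^{d/2}|P|_1$$
for every polynomial $P$ of degree at most $d$, where $d\ge1$ and $|P|_1$ is the sum of the absolute coefficients. For the squared exponential kernel this follows from the orthonormal basis $x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!}$, after rescaling (Steinwart et al., 2006). Comparing spectral densities shows that this space embeds continuously in each Matérn space.

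### A.1 Technical Lemmas

Put $q_k=\binom{D+k}{k}$ and $\omega_k=\min\{1,(\nu-k)_+\}$. Fix $x_0\in\mathcal X$. For distinct $x,y\in\mathcal X$ within distance $\rho$ of $x_0$, we call

- $\Phi(x)$ a vector of *type 0 at scale $\rho$*, and
- $(\Phi(x)-\Phi(y))/\|x-y\|$ a vector of *type 1 at scale $\rho$*.

The first lemma is a multi-scale form of the determinant arguments used for information gain (Srinivas et al., 2010) and greedy approximation (DeVore et al., 2013).

**Lemma 1 (Counting).** *Let $\iota\in\{0,1\}$, $\gamma>0$ and $z\in(0,1)$ satisfy*
$$\sum_{k\ge\iota}\omega_kz^{q_k-\iota}>\gamma.\tag{2}$$
*Let $A\ge1$ and $K\ge2$. Suppose $v_1,\dots,v_T$ have type $\iota$ at scales $\rho_i\ge e^{-A}$, and*
$$\operatorname{dist}(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\})\ge\rho_i^\gamma/K\quad\text{for all }i.$$
*Then $T\le\log A/\log(1/z)+K^C$, where $C$ depends only on $\iota,\gamma,z,\kappa,D$.*

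*Proof.* List the multi-indices of degree at least $\iota$ as $\alpha_0,\alpha_1,\dots$, in order of degree. For non-integer $p\in(2,\nu)$, let $e_j=\min\{|\alpha_j|,p\}-\iota$. For $k\ge\iota$, we have $|\alpha_j|>k$ exactly when $j\ge q_k-\iota$. Hence
$$(1-z)\sum_{j\ge0}e_jz^j=\sum_{k\ge\iota}\min\{1,(p-k)_+\}\,z^{q_k-\iota}.$$
By (2), we can fix $p$, $\theta\in(0,1)$ and $J$ such that the numbers $d_j=e_j-\gamma-\theta$ satisfy $\sum_{j<J}d_jz^j>0$. Since $d_j$ is nondecreasing, $d_{J-1}>0$ and every tail of this finite sum is positive.

Take any $J$ vectors of type $\iota$ at scales $\rho_{(0)}\le\dots\le\rho_{(J-1)}\le1$. We claim that the parallelepiped they span has volume at most
$$C_J\prod_{j<J}\rho_{(j)}^{e_j},\tag{3}$$
where we may take $C_J\ge e$. By (F2), a vector at scale $\rho$ is a combination of the $\partial^\alpha\Phi(x_0)$ with $\iota\le|\alpha|<p$. The coefficients are $O(\rho^{|\alpha|-\iota})$ and the remainder is $O(\rho^{p-\iota})$. For type 1, this follows by averaging a directional derivative over the segment from $y$ to $x$.

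Expand the exterior product of the $J$ vectors. Terms that repeat a multi-index vanish. In every other term, the sorted exponents dominate $e_0,\dots,e_{J-1}$. The product of powers is largest when the smallest exponent goes with the smallest scale, and so on in order. This proves (3).

Let $\rho_*=(KC_J)^{-1/\theta}$. The $v_i$ with $\rho_i>\rho_*$ are $\rho_*^\gamma/K$-separated. By (F1), they lie in a Lipschitz image of a bounded subset of $\mathbb R^{3D}$, the parameters for type 1 being $x$, $y$ and the direction of $x-y$. So there are at most $K^C$ of them.

Each of the remaining $T'$ vectors is at distance at least $C_J\rho_i^{\gamma+\theta}$ from the span of its predecessors. By Gram–Schmidt in the original order, any $J$ of them span volume at least $C_J\prod\rho_i^{\gamma+\theta}$. We may assume $T'\ge J$. Sort their values of $\log(1/\rho_i)$ as $1\le a_1\le\dots\le a_{T'}\le A$. Comparison with (3) gives
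$$\sum_{j<J}d_ja_{l-j}\le0\qquad(J\le l\le T').$$

Multiply by $z^l$ and sum over $l$. For $i\le T'-J+1$, the coefficient of $a_iz^i$ is a tail of $\sum_{j<J}d_jz^j$ and is therefore positive. For $i=1$ it equals $d_{J-1}z^{J-1}$. The other $J-1$ coefficients are at least $-(\gamma+1)J$. Thus
$$d_{J-1}z^J\le(\gamma+1)J^2Az^{T'-J},$$
which gives $T'\le\log A/\log(1/z)+C$. ∎

We record one choice of $z$. The number $u=1/\Gamma$ satisfies $\omega e^{-qu}=(D+2)u$. For $z=e^{-u}$, the inequality $z^k>1-ku$ gives
$$z+z^{D+1}+\omega z^q>2,\qquad z^D+\omega z^{q-1}>1.\tag{4}$$
With this $z$, condition (2) holds for some $\gamma>2$ when $\iota=0$, and for some $\gamma>1$ when $\iota=1$.

**Lemma 2 (Near ties).** *Almost surely, the unscreened run of a search satisfies:*

*(a) $|\Delta_N-c_N|\ge4^{-N}\|x_N-y_N\|$ for all large $N$;*

*(b) if the run is regular, $|\Delta_N|\ge\delta_Ne^{-o(N)}\|x_N-y_N\|$ for all large $N$.*

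*Proof.* (a) Fix the seed. There are at most $2^{N-1}$ possible triples $(x,y,c)$ at step $N$, and this list does not depend on $f$. By (F1), each triple violates the inequality with probability at most $C4^{-N}$. Apply the union bound and Borel–Cantelli.

(b) *Mesh case.* Let $h,R\ge1$ be integers. For distinct $x,y\in2^{-h}\mathbb Z^D\cap\mathcal X$ with $\|x-y\|\le\min\{R2^{-h},c\}$, consider the event
$$\|\nabla f(x)\|\le R2^{-h},\qquad\frac{|f(x)-f(y)|}{\|x-y\|}\le2^{-h}(hR)^{-2D-2}.$$
The difference quotient and the $D-1$ derivatives at $x$ orthogonal to $x-y$ form a Gaussian vector. For small $c$ its density is uniformly bounded, because its covariance is close to that of a rotated gradient. The event therefore has probability at most $C2^{-hD}R^{D-1}(hR)^{-2D-2}$.

There are at most $C2^{hD}R^D$ pairs. The probabilities are summable over all pairs, $h$ and $R$, so only finitely many of the events occur. At step $N$, take $2^{-h}=\delta_N$ and choose $R=e^{o(N)}$ with $R\ge N$, large enough that both $\|x_N-y_N\|$ and $\|\nabla f(x_N)\|$ are at most $R\delta_N$. The claim follows.

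*Random case.* Let $y$ be the $k$th point drawn, $x$ an earlier point, and $R\ge1$ an integer. Consider the event that $\nabla^2f\preceq-I/R$ on the ball of radius $R\ell_k$ about $x$, that $y$ lies in this ball, and that
$$|f(x)-f(y)|\le\zeta:=\ell_k^2(kR)^{-2D-8}.$$
By strong concavity, the admissible $y$ occupy length at most $C\sqrt{R\zeta}$ on each line. Given $f$ and the past, the event thus has probability at most $CR^{D-1/2}(kR)^{-D-4}$. This is summable over $x$, $k$ and $R$, so only finitely many of these events occur. Choosing $R=e^{o(N)}$ as before gives $|\Delta_N|\ge\delta_N^2e^{-o(N)}$, which implies the claim. ∎

The next lemma uses a standard tilting argument.

**Lemma 3 (Quadratic growth).** *Almost surely $x^*$ is unique, and there is $c>0$ with $r(x)\ge c\|x-x^*\|^2$ on $\mathcal X$.*

*Proof.* Let $\phi(x)=\psi(x)(1,x)$. Its coordinates belong to $\mathcal H$, and $\|\phi(x)-\phi(y)\|\ge c\|x-y\|$ on $\mathcal X$. The function $M(v)=\max_{\mathcal X}(f+v\cdot\phi)$ is convex and Lipschitz. By Alexandrov's theorem it is twice differentiable at almost every $v$. For such $v$, there are $\xi$ and $K$ with
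$$M(v+u)\le M(v)+u\cdot\xi+K\|u\|^2\quad\text{for all }u.$$
Bound the left side below by $f(x)+(v+u)\cdot\phi(x)$ and optimize over $u$. This gives
$$M(v)-f(x)-v\cdot\phi(x)\ge\|\phi(x)-\xi\|^2/(4K).$$
At a maximizer $\phi=\xi$, so $f+v\cdot\phi$ has the stated property. By Fubini's theorem, this holds almost surely for some fixed $v$. By the Cameron–Martin theorem, $f$ and $f+v\cdot\phi$ have equivalent laws. ∎

**Lemma 4 (Uniform band).** *If $b$ in (1) is large enough in terms of $\kappa$ and $D$, then with probability at least $1-\eta$,*
$$|f(x)-\mu_t(x)|\le w_t(x)/2\quad\text{for all }t\ge1\text{ and }x\in\mathcal X.$$

*Proof.* Condition on the first $t$ evaluations. For $j\ge0$, let $X_j=\{x:2^{-j-1}<\sigma_t(x)\le2^{-j}\}$. The canonical metric of $f-\mu_t$ is at most $C\|x-y\|$, so Dudley's entropy bound gives
$$\mathbb E\sup_{X_j}|f-\mu_t|\le C2^{-j}\sqrt{j+1}.$$
By the Borell–TIS inequality, the supremum exceeds this bound by $2^{-j}u$ with probability at most $2e^{-u^2/2}$. Choose $u$ to make this probability $\eta2^{-j-2}t^{-2}$, and sum over $j$ and $t$. On $X_j$, both $j+1$ and $u^2$ are $O(\log(2t/(\eta\sigma_t)))$. Finally, $\sigma_t$ vanishes only at evaluated points, where $f=\mu_t$. ∎

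For Algorithm 2, fix a branch of cells containing $x^*$, and call its representatives $x_h^*$ the *optimal nodes*. *Stage $H$* consists of the sweeps that begin with $\lfloor n^\beta\rfloor=H$. The next proof refines an argument of Munos (2011).

**Lemma 5 (Progress of the tree).** *Let $\beta<1/2$. Suppose that the conclusion of Lemma 3 holds, that $g\le f$ at every node, and that $f^*-g(x_h^*)\le Cs_h^2$ at every optimal node created. Then $f^*-f^+\le Cs_H^2$ throughout stage $H$, for all large $H$.*

*Proof.* Suppose a sweep of stage $H$ starts with the optimal leaf at depth $h\le H$. It expands either that leaf or another node $x$ of depth at most $h$ with $g(x)\ge g(x_h^*)$. In the second case $r(x)\le Cs_h^2$, so $\|x-x^*\|\le Cs_h$.

Representatives of depth at most $h$ lie on a lattice of spacing at least $s_h/4$, so there are boundedly many such points $x$. A point that is not a vertex of $\mathcal X$ represents at most $D$ nodes, since any coordinate in $(0,1)$ determines the corresponding side length. For large $h$, the only vertex that can occur is $x^*$, and it then represents only optimal nodes. The optimal leaf is therefore expanded within $K_0$ sweeps, where $K_0$ does not depend on $h$.

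A sweep of stage at most $H$ increases $n$ by at most $H+1$. So stage $H$ contains at least $H^{1/\beta-1}/(H+1)-1$ sweeps, and this tends to infinity. Once it exceeds $2K_0$, the optimal leaf gains two levels in each stage or reaches depth $H+1$. Eventually $x_H^*$ is in the tree at the start of every stage $H$, and then $f^+\ge g(x_H^*)$. ∎

The last two lemmas serve the lower bound. Let
$$m=\lceil D^2/10\rceil,\qquad j=\lceil D/5\rceil.$$
Write a polynomial of degree at most two as $Q(x)=(1,x)^\top M(1,x)$ with $M$ symmetric, and let $\|Q\|$ be the Frobenius norm of $M$. Define linear maps into $\mathbb R^{D+1}$ by
$$T_xQ=2M(1,x),\qquad T_u^\circ Q=2M(0,u).$$
The last $D$ coordinates of $T_xQ$ form $\nabla Q(x)$, and $(1,x)\cdot T_xQ=2Q(x)$.

Let $\mathrm{sv}_k$ denote the $k$th largest singular value. For a space $\mathcal W$ of quadratics, put $\Psi_{\mathcal W}(x)=\mathrm{sv}_{j+1}(T_x|_{\mathcal W})$. For the full space $\Psi_{\mathcal W}\ge1$, since $\|T_x^*v\|\ge\|v\|$. Weyl's inequality gives
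$$\mathrm{sv}_{2j+1}(T^\circ_{x-x'}|_{\mathcal W})\le\Psi_{\mathcal W}(x)+\Psi_{\mathcal W}(x').\tag{5}$$

**Lemma 6 (Rank).** *Let $D\ge2$ and let $\mathcal W$ have codimension less than $m$. Every $j$-dimensional subspace $V\subset\mathbb R^D$ contains a unit vector $u$ with $\mathrm{sv}_{2j+1}(T_u^\circ|_{\mathcal W})\ge c_D$, where $c_D>0$ depends only on $D$.*

*Proof.* By compactness of the Grassmannians, it suffices to find $u\in V$ for which the rank exceeds $2j$. Suppose there is none, and take a basis $u_1,\dots,u_j$ of $V$. The orthogonal complement $U_i$ of $T_{u_i}^\circ\mathcal W$ then has dimension at least $D+1-2j$.

Regard vectors as linear forms on $\mathbb R^{D+1}$ and symmetric matrices as quadratic forms. Then $\mathcal W^\perp$ contains the products of $(0,u_i)$ with the elements of $U_i$. Restrict to the common kernel of $(0,u_1),\dots,(0,u_{i-1})$. The products with smaller index vanish there, while those with index $i$ still span dimension at least $D+1-2j-(i-1)$. Therefore
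$$\operatorname{codim}\mathcal W\ge\sum_{i=1}^j(D+2-2j-i)=\frac{j(2D+3-5j)}2\ge\frac{(2D+3)^2-25}{40}\ge\frac{D^2}{10}.$$
Here we used $|j-(2D+3)/10|\le1/2$. This contradicts $\operatorname{codim}\mathcal W<m$. ∎

Fix a Hölder exponent valid in (F1). Let $\mathcal G_a$ be the class of functions with the following properties:

- the maximizer $x^*$ is at distance at least $a$ from the boundary;
- $r(x)\ge a\|x-x^*\|^2$ on $\mathcal X$;
- the supremum norm and Hölder constant of the Hessian are at most $1/a$.

As $a\downarrow0$, the events $\{f\in\mathcal G_a\}$ exhaust $\{x^*\text{ is interior}\}$ up to a null set.

**Lemma 7 (The maximizer avoids thin sets).** *Let $\mathbb P_t$ be the posterior after any $t$ evaluations. Let $\chi$ satisfy $\|\chi Q\|_{\mathcal H}\le\|Q\|$ for all quadratics $Q$, and suppose that $\chi Q$ vanishes at the evaluated points for all $Q\in\mathcal W$. Let $\varepsilon^{2m}\le\rho\le1$. Let $Z$ be either*

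*(i) a ball of radius $\varepsilon^2\rho$, or*

*(ii) the set $\{x:\Psi_{\mathcal W'}(x)\le\varepsilon^2\rho\}$, where $D\ge2$ and $\operatorname{codim}\mathcal W'<m$.*

*Then, for $0<\varepsilon\le\varepsilon_*$,*
$$\mathbb P_t\big(f\in\mathcal G_a,\ \chi(x^*)\ge\varepsilon,\ \Psi_{\mathcal W}(x^*)\ge\rho,\ x^*\in Z\big)\le C\varepsilon^{1/4}.$$
*The constants $C$ and $\varepsilon_*>0$ depend only on $a,\kappa,D$.*

*Proof.* Put $\tau=\varepsilon^{1/4}$ and partition $\mathcal X$ by a grid of cubes of side $\tau\varepsilon\rho$. We need only consider cubes containing a point $y$ with $\chi(y)\ge\varepsilon$ and $\Psi_{\mathcal W}(y)\ge\rho$. Fix one such $y$ in each.

*Perturbations.* There is a $(j+1)$-dimensional subspace of $\mathbb R^{D+1}$ in which each vector $\xi$ has a preimage under $T_y|_{\mathcal W}$ of norm at most $\|\xi\|/\rho$. Intersect it with $(1,y)^\perp$ and project onto the last $D$ coordinates. We obtain a $j$-dimensional space $V$ such that each unit $v\in V$ has some $Q\in\mathcal W$ with
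$$Q(y)=0,\qquad\nabla Q(y)=\rho v,\qquad\|Q\|\le\sqrt{D+1}.$$
The function $h_v=\varepsilon\chi Q/\chi(y)$ vanishes at the evaluated points and satisfies $\|h_v\|_{\mathcal H}\le\sqrt{D+1}$. By (F1), $\nabla h_v=\varepsilon\rho(v+O(\tau))$ on the cube.

Let $f\in\mathcal G_a$ have its maximizer in the cube, and put $A=-\nabla^2f(x^*)$, so that $2aI\preceq A\preceq I/a$. Let $x'$ maximize $f+sh_v$, where $0<s\le\tau^2$. The inequality
$$a\|x'-x^*\|^2\le s\,(h_v(x')-h_v(x^*))$$
and Taylor's theorem give $\|x'-x^*\|\le Cs\varepsilon\rho$. So $x'$ is interior, and its first-order condition yields
$$x'-x^*=s\varepsilon\rho\,(A^{-1}v+o(1)),\tag{6}$$
uniformly as $\varepsilon\to0$.

Take a sufficiently fine net of the unit sphere of $V$, of size depending only on $a$ and $D$. In case (ii), apply Lemma 6 to $A^{-1}V$. For each $A$ as above, some net vector $v$ then satisfies
$$\mathrm{sv}_{2j+1}(T^\circ_{A^{-1}v}|_{\mathcal W'})\ge ac_D/2.$$
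In case (i), any net vector is suitable. Split the event in the lemma into sets $E$ of functions, according to the cube and the first suitable $v$. There are at most $\varepsilon^{-C}$ such sets.

*Disjointness.* For each $E$, the translates $E+i\tau^3h_v$ with $1\le i\le\lfloor1/\tau\rfloor$ are disjoint. Otherwise $f$ and $f+sh_v$ both lie in $E$ for some $s\in[\tau^3,\tau^2]$, so both maximizers lie in $Z$. By (6), the quantity $\|x'-x^*\|$ in case (i), or $\mathrm{sv}_{2j+1}(T^\circ_{x'-x^*}|_{\mathcal W'})$ in case (ii), is at least $c\tau^3\varepsilon\rho$. By the triangle inequality or (5), it is at most $2\tau^4\varepsilon\rho$. This is impossible for small $\varepsilon$.

Moreover, every maximizer of a function in these translates lies within $C\tau^2\varepsilon\rho$ of the cube. Hence any function belongs to at most $C$ translates, counted over all $E$ and $i$.

*Change of measure.* The Cameron–Martin space of $\mathbb P_t$ consists of the elements of $\mathcal H$ that vanish at the evaluated points. For $h=i\tau^3h_v$ we therefore have
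$$\mathbb P_t(E+h)=\mathbb E_t\big[\mathbf 1_E\,e^{-\xi_h-\|h\|_{\mathcal H}^2/2}\big],\qquad \xi_h\sim\mathcal N(0,\|h\|_{\mathcal H}^2).$$
Since $\|h\|_{\mathcal H}\le C\tau^2$, separating the event $\{\xi_h>1\}$ gives $\mathbb P_t(E)\le e^2\,\mathbb P_t(E+h)+e^{-c/\varepsilon}$. Average over $i$ and sum over $E$. The total is at most $C\tau+\varepsilon^{-C}e^{-c/\varepsilon}=O(\tau)$. ∎

### A.2 Main Results

**Proof of Theorem 1.** On the confidence event, $|\Delta_N-\bar\Delta_N|\le B_NS_N$ for all $N$. Every answer is then correct, and by induction the screened and unscreened runs coincide.

Call a step *paid* if it evaluates $f$. At a paid step, $|\Delta_N-c_N|\le2B_NS_N$. Let $v_N=(\Phi(x_N)-\Phi(y_N))/\|x_N-y_N\|$. Both points of every earlier paid step have been evaluated, so
$$\operatorname{dist}\big(v_N,\operatorname{span}\{v_i:i<N\text{ paid}\}\big)\ge\frac{S_N}{\|x_N-y_N\|}\ge\frac{|\Delta_N-c_N|}{2B_N\|x_N-y_N\|}.\tag{7}$$
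By Lemma 2(a), this is at least $e^{-2N}$ for large $N$.

Take $x_0=x_\infty$. For large $N$, the vector $v_N$ has type 1 at scale $\rho_N=e^{-aN}$, and $e^{-2N}=\rho_N^\gamma$ with $\gamma=2/a$. Since $\nu=\infty$, every $\omega_k$ equals one, so the left side of (2) diverges as $z\uparrow1$. Thus (2) holds for some $z=z(a,D)<1$.

Discard finitely many initial steps and apply Lemma 1 with $A=aN$ and $K=2$. There are at most $\log N/\log(1/z)+O(1)$ paid steps up to $N$, and each costs at most two evaluations. ∎

**Proof of Theorem 2.** Correctness and (7) hold as above. By Lemma 2(b), the right side of (7) is at least $\delta_Ne^{-o(N)}$. Take $z=e^{-1/\Gamma}$ and $\gamma>1$ from (4), and fix $\theta>0$ with $(1-\theta)\gamma>1$. For large $N$, the vector $v_N$ has type 1 at scale $\rho_N=\delta_N^{1-\theta}$, and the distance in (7) is at least $\rho_N^\gamma$. Lemma 1 with $A=O(N)$ gives at most $\Gamma\log N+O(1)$ paid steps. ∎

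**Proof of Theorem 3.** For each node, $\mu$ and $w$ denote the values at the time of its test. We work on the confidence event in (a), and on the event of Lemma 4 in (b). In both cases $|f-\mu|\le w$ at every tested node, so $g\le f$.

*Stored values.* We claim that $|f-\mu|\le\frac34w$ at all but finitely many nodes. In (b) this is immediate. In (a), it fails at the $N$th node with probability at most $e^{-9B_N^2/32}=O(N^{-9/8})$, and Borel–Cantelli applies.

Consider such a node $x$. If $\mu+w<f^+$, then $f(x)+w/4<f^*$, so $w<4r(x)$. If it is skipped by the additional test in (b), then $w\le s_h^2$. Since $f-g\le\frac74w$, all but finitely many nodes satisfy
$$f^*-g(x)\le8r(x)+2s_h^2,$$
where $h$ is the depth of $x$.

For large $h$ we have $\nabla f(x^*)\cdot(x_h^*-x^*)=0$. In (a), the gradient vanishes. In (b), the point $x_h^*$ shares the coordinates of $x^*$ that equal $0$ or $1$, and the other partial derivatives vanish. Hence $r(x_h^*)\le Cs_h^2$, and Lemma 5 applies. In every late stage $H$, the loss of the recommendation is at most
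$$f^*-f^+\le C4^{-H/D}.\tag{8}$$

*Evaluated nodes.* A node $x$ evaluated in a late stage $H$ has depth $h\le H+1$ and satisfies $f(x)+2w\ge f^+$. By (8) and Lemma 3,
$$\|x-x^*\|^2\le C(w+s_h^2).\tag{9}$$
Call the evaluation *wide* if $w>s_h^2$. For a wide evaluation, the number $\rho=\max\{\|x-x^*\|,s_h\}$ satisfies $\rho^2\le Cw$ and $\rho\ge e^{-CH}$. We apply Lemma 1 to these evaluations, with type 0 and $x_0=x^*$.

(a) The number of nodes created through stage $H$ is polynomial in $H$, so $B_N=O(\sqrt{\log H})$. Wide evaluations therefore have $\sigma\ge\rho^2/K$ with $K=O(\sqrt{\log H})$. By Lemma 1 there are $(\log H)^{O(1)}$ of them. By (9), the other evaluations at depth $h$ lie within $Cs_h$ of $x^*$, so there are boundedly many at each depth. Thus $t\le CH$ during stage $H$, and (8) gives the geometric rate.

(b) Every evaluation after the root is wide. Take $z=e^{-1/\Gamma}$ and $\gamma\in(2,3)$ from (4). Let $t$ be the number of evaluations through stage $H$. By (1), each of them has $w\le C\sigma^{2/\gamma}\sqrt{\log2t}$. Apart from finitely many, they therefore have $\sigma\ge\rho^\gamma/(C\log2t)$. Lemma 1 gives
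$$t\le\Gamma\log H+(C\log2t)^C+O(1),$$
so $t\le(\Gamma+o(1))\log H$. By (8), loss $\varepsilon$ is reached at a stage $H=O(\log(1/\varepsilon))$, when $n=O(H^{1/\beta})$. ∎

**Proof of Theorem 4.** Fix the algorithm's seed and $a>0$. Denote the evaluated points by $\xi_1,\xi_2,\dots$, and group them into phases of length $m$. For $p\ge0$, let
$$\chi_p(x)=L_p^{-1}\psi(x)\prod_{i\le pm}\|x-\xi_i\|^2,\qquad L_p=(C(p+1))^{m(p+1)}.$$
By (F3), we can choose $C$ so that $\|\chi_pQ\|_{\mathcal H}\le\|Q\|$ for all quadratics $Q$.

Put $R=2(m+1)^2$ and $\varepsilon_p=\exp(-KR^p)$. For large $K$, we have $\varepsilon_0\le\varepsilon_*$, $\chi_0\ge\varepsilon_0$ on $\mathcal X$, and $L_p/L_{p+1}\ge\varepsilon_p$ for all $p$.

For $t=pm+i$ with $0\le i<m$, let $\mathcal W_t$ be the space of quadratics vanishing at $\xi_{pm+1},\dots,\xi_t$. Its codimension is at most $i$, and every function in $\chi_p\mathcal W_t$ vanishes at all $t$ evaluated points. On $\{f\in\mathcal G_a\}$ we maintain the invariant
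$$\chi_p(x^*)\ge\varepsilon_p,\qquad\Psi_{\mathcal W_t}(x^*)\ge\varepsilon_p^{2i}.\tag{10}$$
It holds at $t=0$.

The points $\xi_{t+1}$ and $\hat x_t$, and hence the space $\mathcal W_{t+1}$, are determined by the first $t$ evaluations. Apply Lemma 7 at most three times, with $\varepsilon=\varepsilon_p$ and $\rho=\varepsilon_p^{2i}$. Outside an event of probability $C\varepsilon_p^{1/4}$, the invariant implies
$$\|\xi_{t+1}-x^*\|\ge\varepsilon_p^{2i+2},\qquad\|\hat x_t-x^*\|\ge\varepsilon_p^{2i+2},$$
and also $\Psi_{\mathcal W_{t+1}}(x^*)\ge\varepsilon_p^{2i+2}$ if $i+1<m$. This last case arises only when $D\ge4$.

So (10) persists through the phase. At its end,
$$\chi_{p+1}(x^*)\ge\frac{L_p}{L_{p+1}}\,\varepsilon_p\prod_{i=1}^m\varepsilon_p^{4i}\ge\varepsilon_p^{2+2m(m+1)}\ge\varepsilon_{p+1}.$$
The space $\mathcal W_{(p+1)m}$ is again the full space, so (10) holds at the start of the next phase.

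The total failure probability is at most $Cm\sum_p\varepsilon_p^{1/4}$, which tends to zero as $K\to\infty$. Almost surely on $\{f\in\mathcal G_a\}$, there is therefore a finite $K$ with
$$\|\hat x_t-x^*\|\ge\exp(-2mKR^{t/m})\quad\text{for all }t.$$
Since $R\le(D+1)^4$ and $m\ge D^2/10$, we have $R^{1/m}\le e^{1/\Gamma_0}$. Letting $a\downarrow0$ proves the first claim. The claim about the loss follows from Lemma 3.

Finally, consider a procedure that evaluates $f$ at points of its choice and emits the points $x_1,x_2,\dots$ of a search. Let $\hat x_t$ be the last point emitted before evaluation $t+1$. If there is no further evaluation, take the limit of the emitted points, and use a fixed point whenever these are undefined. Then $\hat x_t$ is determined by the seed and the first $t$ evaluations.

Suppose the emitted run converges to $x^*$ with rate $a'$, and that $x_N$ is emitted after $t$ evaluations. For large $N$ we have $\|\hat x_t-x^*\|\le e^{-a'N}$. The first claim gives $a'N\le Ce^{t/\Gamma_0}$, that is, $t\ge\Gamma_0\log N-O(1)$. ∎
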